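# The Label Cost of Meta-Reweighting: Matching Polynomial-Time Bounds for Semi-supervised Least Squares under the Tensor PCA Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-reweighting methods for semi-supervised learning (SSL) train on a weighted sum of $k$ losses built from unlabeled data, and spend the scarce labels on choosing the weights. Searching over all weights takes exponential time, so local approximations are used instead. We determine what any efficient substitute for the search must lose. The setting is linear regression with isotropic Gaussian features, and the benchmark is the best 0-1 weighting whose loss has condition number at most a fixed $\kappa$. Exhaustive search nearly matches its excess risk at a label cost of $O(k)$, in any dimension. Let $R_r=\coth^2\big(r\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)$. For quadratic losses and every fixed $r\ge2$, we give a polynomial-time algorithm that comes within any factor above $R_r$ at label cost $\tilde O(k^{r/2})$. Under the tensor PCA conjecture, no polynomial-time algorithm gets below $R_{r-1}$ at label cost $k^{r/2-\delta}$. The optimal exponent is then exactly $r/2$ for every factor strictly between $R_r$ and $R_{r-1}$. For general convex losses in the oracle model, we show unconditionally that beating $R_1$ takes exponentially many queries or a number of labels linear in the dimension.

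## 1 Introduction

Unlabeled data can be turned into many training signals, such as pseudo-label losses on different groups of samples and consistency penalties for different perturbations [1, 2]. Each signal needs a coefficient, and only labeled data can tell which coefficients are good. This raises two difficulties. Validation is unreliable when labels are few [3], and the number of configurations is exponential in the number of coefficients.

Meta-Semi [4] addresses both by treating the weights as the variables of a meta problem: choose them so that the model trained on the weighted loss does well on the labeled data. It replaces this problem by a first-order Taylor expansion at zero weights, which keeps a loss exactly when its gradient agrees with the labeled gradient. Its analysis gives stationarity of the loss on the labeled set, which ordinary supervised training also achieves. The central question is left open. *Can an efficient algorithm predict as well as the optimal weights, with as few labels as it takes to validate them?*

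In this paper, we answer the question for linear regression with isotropic Gaussian features in dimension $d$. We compare the excess risk of a learner with that of the best 0-1 weighting of $k$ losses, among weightings with condition number at most a fixed $\kappa>1$. The *ratio* of a learner is the factor it loses. Its *label cost* is the coefficient that plays the role of the dimension in its statistical error (Definition 1). Training directly on the labels has cost $d$, while exhaustive search has cost $O(k)$ at any ratio above 1. Between these lies a sequence of thresholds
$$R_1=\frac{(\kappa+1)^2}{4\kappa}>R_2>R_3>\dots\to1 .$$

- **Upper bound.** For quadratic losses and each fixed $r\ge 2$, any ratio above $R_r$ is attained in polynomial time at label cost $\tilde O(k^{r/2})$ (Theorem 1).
- **Matching lower bound.** Under the tensor PCA conjecture, no polynomial-time learner has ratio below $R_{r-1}$ at label cost $O(k^{r/2-\delta})$, for any $\delta>0$ (Theorem 2).
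- **General convex losses.** In the oracle model only the first threshold survives. Beating $R_1$ requires $e^{\Omega(k)}$ queries or $\Omega(d)$ labels, even with an exact solver for the inner problem (Theorem 3).

Thus the two difficulties of tuning trade against each other: the time saved by avoiding the search is paid for in labels, at a rate that we identify. The last result also shows that the approximation in Meta-Semi is optimal in ratio among efficient oracle methods with few labels. With fixed losses, bounded gradients and fresh labeled batches, its 0-1 rule attains $R_1$ with a dimension-free number of labels (Proposition 3).

The main technical step is Proposition 1. It certifies in polynomial time that Gaussian noise is nearly orthogonal to the first $r$ Taylor terms of unrolled training, for all weights at once and for arbitrary non-commuting Hessians.

## 2 Related Work

**Meta-reweighting.** One-step reweighting by a trusted set is due to Ren et al. [5], and was adapted to SSL in [4]. Tupitsa et al. [6] analyze a one-step rule when some sources share the target distribution, up to the error of the weight subproblem. Das et al. [7] show that one inner step can fail on a quadratic example, and study how many steps to take between weight updates. Driss et al. [8] find empirically that scarce target data can be more useful for choosing weights than for fine-tuning.

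**Choosing weights with few labels.** The closest statistical result is that of Mansour et al. [9]. Their label requirement depends on the number of sources rather than on the dimension. Their guarantee uses a cover of the simplex, which has exponential size, and their gradient-based variant is heuristic. Roy et al. [10] compute stationary points of the meta objective for strongly convex losses, and recall that global optimization over a Pareto set is NP-hard. Such hardness does not settle our question, since a learner may output a model that no weighting produces. Our lower bounds allow arbitrary outputs.

**Computational limits of estimation.** That samples can substitute for time goes back to [11]. For tensor PCA [12], evidence for the conjectured threshold comes from sum-of-squares bounds [13], low-degree bounds [14] and reductions [15]. We borrow several known techniques:

- the Cauchy–Schwarz regrouping of odd-order tensors [16, 17], and its extension to arbitrary hypergraphs [18];
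- reweighted spectral certificates [19];
- Gaussian rounding under operator-norm constraints [20];
- optimal designs [21];
- the sharpness of the Chebyshev bound for Krylov spaces [22].

The certificates in [16, 17, 18] use independent noise on the entries of a tensor. In our problem the entries have a covariance generated by arbitrary matrix products. To our knowledge, both this certificate and the resulting trade-off are new.

## 3 Method

We first state the meta problem and the measure of label cost. We then extend the Taylor approximation of [4] to order $r$, and analyze the resulting algorithm.

### 3.1 Meta Optimization Problem

The learner receives $n$ independent labeled samples with
$$x\sim N(0,I_d),\qquad y=\langle\theta^\circ,x\rangle+\zeta ,$$
where $\zeta$ is independent of $x$, centered, and has variance at most $\sigma^2$. Isotropy models features that have been whitened on unlabeled data. The excess squared risk of $\theta$ is $\mathcal E(\theta)=\|\theta-\theta^\circ\|^2$.

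The learner also receives $k\ge2$ twice continuously differentiable losses $L_1,\dots,L_k$ on $\mathbb R^d$, fixed before the labeled samples are drawn. Each may be a pseudo-label loss on a group of samples, a consistency term or a regularizer. We assume nothing about their relation to $\theta^\circ$.

Write $L_w=\sum_jw_jL_j$. We call $w$ *admissible* if $\mu I\preceq\nabla^2L_w\preceq\kappa\mu I$ everywhere, for some $\mu>0$. The population version of the meta problem is
$$\theta^*(w)=\arg\min_\theta L_w(\theta),\qquad \mathrm{OPT}=\min_{w\in\{0,1\}^k\text{ admissible}}\mathcal E(\theta^*(w)).$$

**Definition 1.** A learner has *ratio* $R$ and *label cost* $W$ on a class of instances if, for every instance in the class and every $n\ge3$, its output satisfies
$$\mathbb E\,\mathcal E(\hat\theta)\le R\cdot\mathrm{OPT}+(\sigma^2+\|\theta^\circ\|^2)\,\frac{W\log n}{n}.$$

We seek label costs that depend on $k$ but not on $d$. Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$, and put
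$$\omega_r=\frac1{\mathcal T_r\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad R_r=\frac1{1-\omega_r^2}=\coth^2\Big(r\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$

### 3.2 Approximating the Meta Solution

Suppose that the losses are quadratic, with Hessians $A_j$, and write $H_w=\sum_jw_jA_j$. Taking $M$ gradient steps of size $\alpha$ on $L_w$ from $\theta$ gives
$$\bar\theta_M=\theta+\sum_{i=1}^M\binom Mi(-\alpha)^iH_w^{i-1}\nabla L_w(\theta).$$
The $i$-th term has degree $i$ in $w$, and Meta-Semi retains the first. The first $r$ terms lie in
$$V_r=\operatorname{span}\{A_{j_1}\cdots A_{j_{i-1}}\nabla L_{j_i}(\theta):1\le i\le r\},\qquad \dim V_r\le2k^r .$$
Fitting the labels in this whole space would cost $k^r$. We reduce the cost to roughly its square root, by using the fact that the terms of interest are powers of a single bounded operator.

Fix $r\ge2$, and set $p=\lfloor r/2\rfloor$, $q=\lceil r/2\rceil$ and $V=V_r$. Let $\Pi$ be the orthogonal projector onto $V_p$. Let $\mathcal A$ be the span of the compressions of $A_1,\dots,A_k$ to $V$. Let $\mathcal P$ be the set of linear functionals $\tilde{\mathbb E}$, on polynomials of degree at most $2q$ in a variable $H\in\mathcal A$, that satisfy
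$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0\quad(\deg f\le q),\tag{1}$$
$$\tilde{\mathbb E}\|Hf\|^2\le\tilde{\mathbb E}\|f\|^2\quad(f\text{ is }V\text{-valued},\ \deg f\le q-1).\tag{2}$$
Evaluation at any $H\in\mathcal A$ with $\|H\|\le1$ is such a functional. For $z\in V$ define
$$\|z\|_*^2=\max_{\tilde{\mathbb E}\in\mathcal P}\ \sum_{i=0}^q\tilde{\mathbb E}\|\Pi H^iz\|^2,\tag{3}$$
and extend the definition to $\mathbb R^d$ by first projecting onto $V$. This is a maximum of positive semidefinite quadratic forms, so $\|\cdot\|_*$ is a seminorm.

**Proposition 1.** *For any quadratic losses, any $\theta$, and $g\sim N(0,I_d)$, the seminorm (3) satisfies*
$$\mathbb E\|g\|_*^2\le C_r\,k^{r/2}\log^rk .$$

*Proof.* See Appendix A.

The algorithm uses the seminorm to decide which part of the labeled gradient to follow.

> **Algorithm 1.** Set $\theta^0=0$ and split the labeled data into $T$ batches of size $b=\lfloor n/T\rfloor$. For $t=0,\dots,T-1$:
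>
> 1. Build the seminorm $\|\cdot\|_*$ at $\theta^t$ from the losses.
> 2. Compute $\hat g=\frac1b\sum(\langle\theta^t,x\rangle-y)x$ on the next batch.
> 3. Set $v=\arg\min_v\big(\|v\|^2+\|\hat g-v\|_*^2\big)$ and $\theta^{t+1}=\theta^t-v$.
>
> Output $\theta^T$.

The step $v$ lies in $V$. As in Meta-Semi, the labels only choose among directions supplied by the unlabeled losses.

### 3.3 Implementation Details

**The update.** Conditions (1) and (2) are linear matrix inequalities of size $k^{O(r)}$, and $\mathcal P$ is compact (Appendix A). Write (3) as $\max_Bz^\top Bz$, where $B$ depends linearly on $\tilde{\mathbb E}$. By the minimax theorem, Step 3 returns $v=\hat g-(I+B)^{-1}\hat g$, where $B$ minimizes $\hat g^\top(I+B)^{-1}\hat g$. A Schur complement makes this a semidefinite program. As usual, we work with real arithmetic and count a semidefinite program of polynomial size as polynomial time.

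**Hyper-parameters.** Once $r$ is chosen, the only parameter is $T$. There is no step size, and the noise level need not be known.

### 3.4 Convergence Analysis

The analysis needs two properties of the seminorm. It should be small on noise, and it should detect some direction that points roughly toward the comparator.

**Proposition 2.** *Fix $\omega\in[0,1)$, $K,W\ge1$, $R>1/(1-\omega^2)$, and a point $\theta^*$. Suppose that at every $\theta$, with $u=\theta-\theta^*$, the seminorm satisfies:*

1. *$\mathbb E\|g\|_*^2\le W$ for $g\sim N(0,I_d)$;*
2. *some $h$ has $\|u-h\|\le\omega\|u\|$ and $\langle h,z\rangle\le K\|u\|\,\|z\|_*$ for all $z$.*

*Then there are constants $C_0$ and $C$, depending only on $\omega,K,R$, with the following property. Output $0$ if $n<CW\log n$, and otherwise run Algorithm 1 with $T=\lceil C_0\log n\rceil$. For all $n\ge3$,*
$$\mathbb E\,\mathcal E(\hat\theta)\le R\,\mathcal E(\theta^*)+(\sigma^2+\|\theta^\circ\|^2)\frac{CW\log n}{n}.$$

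*Proof.* See Appendix B.

**Theorem 1.** *Fix $\kappa>1$. The constants $C$ below depend only on $\kappa$, $R$ and $r$.*

*(a) For quadratic losses, every fixed $r\ge2$ and every $R>R_r$, there is a polynomial-time learner with ratio $R$ and label cost $Ck^{r/2}\log^rk$.*

*(b) For arbitrary losses and every $R>R_1$, there is a learner with ratio $R$ and label cost $Ck$ that evaluates the gradient of each loss $O(\log n)$ times.*

*(c) For arbitrary losses and every $R>1$, a learner that is given $\theta^*(w)$ for all admissible $w\in\{0,1\}^k$ can achieve ratio $R$ and label cost $Ck$.*

*Parts (a) and (b) remain true when $\mathrm{OPT}$ is the infimum over all admissible $w\in\mathbb R^k$.*

*Proof.* See Appendix C.

Part (c) shows that any polynomial excess over cost $k$ is a price of computation. Part (b) uses real-valued weights. The original 0-1 rule reaches the same ratio, at a larger cost that is still dimension-free. In our notation, that rule starts at $\theta^0=0$ and sets
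$$w_j^t=\mathbf 1\{\langle\nabla L_j(\theta^t),\hat g\rangle\ge0\},\qquad \theta^{t+1}=\theta^t-\alpha\,\frac{\sum_jw^t_j\nabla L_j(\theta^t)}{\sum_jw_j^t},\tag{4}$$
with a fresh batch of size $b$ at each step, and no update if all weights vanish.

**Proposition 3.** *Let $w\ge0$ be admissible, with $L_w/\sum_jw_j$ being $\mu$-strongly convex. Let $D=\|\theta^*(w)-\theta^\circ\|$, let $\varepsilon,\delta\in(0,1)$, and put $\rho=\max\{\|\theta^\circ\|,\sqrt{R_1}D+\varepsilon\}$. Suppose that every $\|\nabla L_j\|$ is at most $G$ within distance $\rho$ of $\theta^\circ$. Then there are $\alpha,T,b$, with $Tb$ polynomial in $k,\kappa,G/\mu,\sigma,\rho,1/\varepsilon,1/\delta$, such that rule (4) satisfies $\|\theta^T-\theta^\circ\|\le\sqrt{R_1}D+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix D.

## 4 Lower Bounds

In this section, we show that the exponents in Theorem 1(a) and the ratio in Theorem 1(b) are optimal, in the senses stated below.

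### 4.1 Quadratic Losses

In order-$r$ tensor PCA, one must distinguish $G$ from $\lambda(z/\sqrt m)^{\otimes r}+G$. Here $G\in(\mathbb R^m)^{\otimes r}$ has independent standard Gaussian entries, and $z$ is uniform in $\{\pm1\}^m$.

**Assumption 1** (tensor PCA conjecture [12, 14])**.** For fixed $r\ge3$ and $\delta>0$, with $\lambda^2=m^{r/2-\delta}$, no randomized polynomial-time test has both error probabilities tending to zero as $m\to\infty$.

**Theorem 2.** *Fix $\kappa>1$, $r\ge2$, $\delta>0$ and $R<R_{r-1}$. If $r\ge3$, suppose that Assumption 1 holds. Then no polynomial-time learner has ratio $R$ and label cost $O(k^{r/2-\delta})$ on all instances with convex quadratic losses.*

*Proof.* See Appendix E.

The hard instances contain only squared pseudo-label losses and squared consistency terms between pairs of coordinates. The selected terms pass a sign along chains of length $r$, so the ends of the chains form a rank-one tensor. Theorems 1 and 2 give the main result.

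**Corollary 1.** *Suppose that Assumption 1 holds, and let $R_r<R<R_{r-1}$ with $r\ge2$. For convex quadratic losses, the infimum of the exponents $a$ for which a polynomial-time learner has ratio $R$ and label cost $O(k^a)$ equals $r/2$.*

For large $\kappa$ and small $\varepsilon$, ratio $1+\varepsilon$ therefore has exponent about $\frac{\sqrt\kappa}8\ln\frac4\varepsilon$. Table 1 gives an example.

**Table 1:** Optimal label cost in polynomial time for quadratic losses with $\kappa=9$, up to factors $k^{o(1)}$ and under Assumption 1. Endpoints are rounded.

| Ratio $R$ | $(1.284,\,2.778)$ | $(1.064,\,1.284)$ | $(1.016,\,1.064)$ |
|---|---|---|---|
| Polynomial time | $k$ | $k^{3/2}$ | $k^2$ |
| Exhaustive search | $O(k)$ | $O(k)$ | $O(k)$ |

### 4.2 General Convex Losses

For non-quadratic losses we use an oracle with two kinds of query. A query $\theta$ returns the values and all derivatives of all losses at $\theta$. A nonzero query $w\ge0$ returns $\theta^*(w)$ and all its derivatives in $w$. This covers unrolled training, exact meta gradients and grid search.

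**Theorem 3.** *For every $\kappa>1$ and $\varepsilon\in(0,1)$ there is $c_0>0$ such that the following holds for all large even $k$ and all $d\ge k$. Consider any randomized learner that uses at most $c_0d$ labels and $e^{c_0k}$ queries. There is an instance with $\sigma=0$ and smooth losses, in which every nonzero $w\ge0$ is admissible, such that*
$$\mathrm{OPT}\le(R_1^{-1}+\varepsilon)\|\theta^\circ\|^2\qquad\text{and}\qquad \Pr\big[\mathcal E(\hat\theta)\ge(1-\varepsilon)\|\theta^\circ\|^2\big]\ge1-\varepsilon .$$

*Proof.* See Appendix F.

Take $n=\lfloor c_0d\rfloor$ with $d$ a large power of $k$. It follows that no learner with polynomially many queries and label cost polynomial in $k$ has a ratio below $R_1$. Both ways around the theorem are real: about $2^k$ queries suffice by Theorem 1(c), and $d$ noiseless labels determine $\theta^\circ$.

### 4.3 Scope

The results concern linear predictors, squared labeled loss, isotropic Gaussian features and fixed unlabeled losses. They do not cover deep networks or a moving teacher. The constants depend on $\kappa$ and $r$, and the thresholds $R=R_r$ themselves are not decided. Theorem 2 is conditional for $r\ge3$. Its instances have large label noise, so it bounds the label cost of Definition 1, which in effect counts $n/\sigma^2$.

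## 5 Conclusion

We have quantified the price of avoiding hyper-parameter search in semi-supervised least squares. For quadratic losses, and under the tensor PCA conjecture, each further Taylor order beyond the second improves the ratio to the next Chebyshev threshold and multiplies the optimal label cost by $\sqrt k$, up to $k^{o(1)}$. For general convex losses in the oracle model, no efficient method with few labels improves on the ratio of the first-order approximation.

## Broader Impact

This work is theoretical. It may help in judging whether annotation or computation is the limiting resource when tuning an SSL system. The semidefinite programs establish what is possible in polynomial time, and have not been tested in practice.

# Appendix

## A Proof of Proposition 1

All vectors in this section lie in $V$. We write $\ell=\log(2k)$, and $C$ denotes constants that depend only on $r$. We may assume $\mathcal A\ne\{0\}$. We use the matrix Khintchine inequality [23, Section 4.1]: a centered Gaussian $d_1\times d_2$ matrix $Z$ satisfies
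$$\mathbb E\|Z\|^2\le2\big(1+\log(d_1+d_2)\big)\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}.\tag{5}$$
All matrices below have size $k^{O(r)}$, so the logarithm is at most $C\ell$.

**Lemma 1.** *The space $\mathcal A$ has a basis $(M_\alpha)$ with $\sum_\alpha M_\alpha^2\preceq kI$ such that, writing $H=\sum_\alpha x_\alpha M_\alpha$, every $\tilde{\mathbb E}\in\mathcal P$ satisfies $\tilde{\mathbb E}\|x\|^{2j}\le1$ for $j\le q$.*

*Proof.* For $\varrho\succeq0$ of trace 1, let $K(\varrho)$ be the Gram matrix of a fixed basis of $\mathcal A$ under the form $\operatorname{tr}(A\varrho A')$. Choose $\varrho$ to maximize $\det K(\varrho)$. The maximum is positive, since a multiple of the identity is feasible. Let $(M_\alpha)$ be an orthonormal basis for the resulting inner product.

For a unit vector $v$, the derivative of $\log\det K$ in the direction $vv^\top-\varrho$ is $\sum_\alpha\|M_\alpha v\|^2-\dim\mathcal A$. This is nonpositive, which gives the first claim.

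Next, write $\varrho=\sum_l\varrho_lv_lv_l^\top$ with unit vectors $v_l$. Then $\|x\|^2=\sum_l\varrho_l\|Hv_l\|^2$. For a scalar polynomial $f$ of degree at most $q-1$, applying (2) to each $fv_l$ gives $\tilde{\mathbb E}f^2\|x\|^2\le\tilde{\mathbb E}f^2$. Since $\|x\|^{2(j-1)}$ is a sum of squares of such polynomials, induction gives the second claim. ∎

By Cauchy–Schwarz, all moments of $\tilde{\mathbb E}$ are then bounded, so $\mathcal P$ is compact.

**Lemma 2.** *Let $0\le i\le p$, and let $F,F'$ be fixed operators on $V$ with $\operatorname{rank}F\le2k^p$. Then*
$$\mathbb E_g\max_{\tilde{\mathbb E}\in\mathcal P}\tilde{\mathbb E}\|FH^iF'g\|^2\le Ck^p\ell\,\|F\|^2\|F'\|^2 .$$

*Proof.* Let $\mathcal M=\operatorname{span}\{H^i:H\in\mathcal A\}$. This is a space of symmetric operators of dimension at most $k^i$.

Fix $\tilde{\mathbb E}$. By (1), the coordinates of $H^i$ in a basis of $\mathcal M$ have a positive semidefinite matrix of second moments. Let $P\in\mathcal M$ be a centered Gaussian element with these second moments. Applying (2) $i$ times gives $\mathbb EP^2=\tilde{\mathbb E}H^{2i}\preceq I$, so $\mathbb E\|P\|^2\le C\ell$ by (5). Hence
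$$\tilde{\mathbb E}\|FH^iF'g\|^2=\mathbb E_P\|FPF'g\|^2\le C\ell Z^2,\qquad Z=\max_{y,Q}\langle y,FQF'g\rangle ,$$
where $y$ ranges over the unit ball of the range of $F$, and $Q$ over the operator-norm unit ball of $\mathcal M$.

The quantity $Z$ does not depend on $\tilde{\mathbb E}$. Passing to $1/4$-nets of the two balls, it is at most twice the maximum of at most $9^{3k^p}$ centered Gaussians, each of variance at most $\|F\|^2\|F'\|^2$. So $\mathbb EZ^2\le Ck^p\|F\|^2\|F'\|^2$. ∎

Lemma 2, with $F=\Pi$ and $F'=I$, bounds every term of (3) with $i\le p$. This proves the proposition for even $r$. It remains to treat $r=2p+1$ and $i=q=p+1$, where $p\ge1$.

**Step 1: decoupling.** Let $B=\tilde{\mathbb E}[H^q\Pi H^q]$, which is symmetric. Applying (2) $q$ times to each vector of an orthonormal basis of $V_p$ gives $\operatorname{tr}B\le2k^p$. Let $g'$ be an independent copy of $g$. By Jensen's inequality, and because $(g\pm g')/\sqrt2$ are independent standard Gaussians,
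$$\mathbb E\max_{\tilde{\mathbb E}}g^\top Bg\le2k^p+\mathbb E\max_{\tilde{\mathbb E}}\big(g^\top Bg-g'^\top Bg'\big)=2k^p+2\,\mathbb E\max_{\tilde{\mathbb E}}g^\top Bg'.\tag{6}$$

**Step 2: regrouping.** For a word $I=(\alpha_1,\dots,\alpha_p)$, put $x_I=x_{\alpha_1}\cdots x_{\alpha_p}$ and $M_I=M_{\alpha_1}\cdots M_{\alpha_p}$. Then $H^p=\sum_Ix_IM_I$. By Lemma 1, $\sum_I\|M_Iv\|^2\le k^p\|v\|^2$ for all $v$. Define
$$N_{(\alpha,I),(J,\beta)}=g^\top M_\alpha M_J\,\Pi\,M_\beta M_I\,g',\qquad \phi_{(\alpha,I)}=x_\alpha x_I,\qquad \psi_{(J,\beta)}=x_Jx_\beta .$$
The rows collect the outer factors and the columns collect the inner factors. Then
$$g^\top Bg'=\tilde{\mathbb E}\,\phi^\top N\psi,\qquad \tilde{\mathbb E}\|\phi\|^2=\tilde{\mathbb E}\|\psi\|^2=\tilde{\mathbb E}\|x\|^{2q}\le1 .$$

**Step 3: variances.** Given $g'$, the matrix $N$ is centered Gaussian. Put $\Sigma_1=\mathbb E_gNN^\top$ and $\Sigma_2=\mathbb E_gN^\top N$. Then
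$$\tilde{\mathbb E}\,\phi^\top\Sigma_1\phi=\sum_{J,\beta}\tilde{\mathbb E}\|HM_J\Pi M_\beta H^pg'\|^2\le k^p\sum_\beta\tilde{\mathbb E}\|\Pi M_\beta H^pg'\|^2,\tag{7}$$
$$\tilde{\mathbb E}\,\psi^\top\Sigma_2\psi=\sum_{\alpha,I}\tilde{\mathbb E}\|M_\alpha H^p\Pi HM_Ig'\|^2\le k\sum_I\tilde{\mathbb E}\|\Pi HM_Ig'\|^2.\tag{8}$$
In (7) we removed the leading $H$ by (2), and then summed over $J$. In (8) we summed over $\alpha$, and then removed $H^p$ by (2). Each use of (2) involves a polynomial of degree at most $p=q-1$. The summations are valid under $\tilde{\mathbb E}$ because the gaps are sums of squares of polynomials of degree at most $q$.

Let $\Gamma_1,\dots,\Gamma_p$ be independent copies of $\sum_\alpha\gamma_\alpha M_\alpha$, with standard Gaussian $\gamma_\alpha$. By (5), $\mathbb E\|\Gamma_1\|^2\le Ck\ell$. The last sums in (7) and (8) equal, respectively,
$$\mathbb E_\Gamma\tilde{\mathbb E}\|\Pi\Gamma_1H^pg'\|^2\qquad\text{and}\qquad \mathbb E_\Gamma\tilde{\mathbb E}\|\Pi H\Gamma_1\cdots\Gamma_pg'\|^2 .$$
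Move the maximum over $\tilde{\mathbb E}$ inside $\mathbb E_\Gamma$, and apply Lemma 2 conditionally on the $\Gamma_j$. For the first sum take $(F,i,F')=(\Pi\Gamma_1,p,I)$, and for the second take $(\Pi,1,\Gamma_1\cdots\Gamma_p)$. It follows that
$$U:=1+\max_{\tilde{\mathbb E}}\tilde{\mathbb E}\big[\phi^\top\Sigma_1\phi+\psi^\top\Sigma_2\psi\big],$$
which is a function of $g'$ alone, satisfies
$$\mathbb EU\le1+Ck^p(k\ell)k^p\ell+Ck(k\ell)^pk^p\ell\le Ck^r\ell^{p+1}.$$

**Step 4: reweighting.** Put $D_j=I+\Sigma_j/U$ and $\bar N=D_1^{-1/2}ND_2^{-1/2}$. Since $D_2^{-1}\preceq I$,
$$\mathbb E_g\bar N\bar N^\top\preceq D_1^{-1/2}\Sigma_1D_1^{-1/2}\preceq UI .$$
In the same way, $\mathbb E_g\bar N^\top\bar N\preceq UI$. By (5), $\mathbb E_g\|\bar N\|\le C\sqrt{U\ell}$.

The quadratic form $\frac12\|\bar N\|(\|a\|^2+\|a'\|^2)-a^\top\bar Na'$ is positive semidefinite. Substituting $a=D_1^{1/2}\phi$ and $a'=D_2^{1/2}\psi$, condition (1) gives, for every $\tilde{\mathbb E}\in\mathcal P$,
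$$\tilde{\mathbb E}\,\phi^\top N\psi\le\tfrac12\|\bar N\|\,\tilde{\mathbb E}\big[\phi^\top D_1\phi+\psi^\top D_2\psi\big]\le\tfrac32\|\bar N\|.$$
Therefore $\mathbb E\max_{\tilde{\mathbb E}}g^\top Bg'\le C\sqrt{\ell\,\mathbb EU}\le Ck^{r/2}\ell^{p/2+1}$. Together with (6), this completes the proof. ∎

## B Proof of Proposition 2

Write $e=\theta-\theta^\circ$, $\xi=\hat g-e$, $D=\|\theta^*-\theta^\circ\|$ and $c=\sqrt{1-\omega^2}$.

**Lemma 3.** *Suppose that $\|u-h\|\le\omega\|u\|$, $\|e-u\|\le D$ and $c\|e\|>D$. Then $h\ne0$ and $\langle h,e\rangle\ge\|h\|(c\|e\|-D)$.*

*Proof.* We have $u\neq0$, and hence $h\ne0$. The angle between $h$ and $u$ is at most $\arcsin\omega$. The angle between $u$ and $e$ is at most $\arcsin(D/\|e\|)$. These bounds sum to less than $\pi/2$, so
$$\langle h,e\rangle/\|h\|\ge c\sqrt{\|e\|^2-D^2}-\omega D .$$
The right side minus $(c\|e\|-D)$ vanishes at $\|e\|=D/c$, and is nondecreasing in $\|e\|$. ∎

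**Lemma 4.** *Given $\theta$, we have $\mathbb E\|\xi\|_*^2\le6W(\sigma^2+\|e\|^2)/b$.*

*Proof.* Let $\bar e=e/\|e\|$, or any unit vector if $e=0$. Split each input into its components along and orthogonal to $\bar e$. The residuals $s_i=\langle e,x_i\rangle-\zeta_i$ are independent of the orthogonal components. So $\xi$ has the law of
$$\tau\bar e+(\|s\|/b)\,g^\perp ,$$
where $g^\perp$ is a standard Gaussian on $\bar e^\perp$ independent of $(\tau,s)$. Here $\mathbb E\tau^2\le(\sigma^2+2\|e\|^2)/b$ and $\mathbb E\|s\|^2\le b(\sigma^2+\|e\|^2)$. By Jensen's inequality, both $\|\bar e\|_*^2$ and $\mathbb E\|g^\perp\|_*^2$ are at most $\mathbb E\|g\|_*^2\le W$. The triangle inequality finishes the proof. ∎

**One step.** Put $a=\|\hat g-v\|_*$. The objective of Step 3 is $\|\cdot\|^2$ plus a convex function. Its value at $e$ therefore exceeds its minimum by at least $\|e-v\|^2$, that is,
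$$\|e-v\|^2\le\|e\|^2+\|\xi\|_*^2-(\|v\|^2+a^2).\tag{9}$$

Suppose that $c\|e\|>D$. Let $\bar h=h/\|h\|$ and $K'=K/(1-\omega)$. Since $\|h\|\ge(1-\omega)\|u\|$, we have $\langle\bar h,z\rangle\le K'\|z\|_*$ for all $z$. Writing $e=v+(\hat g-v)-\xi$, Lemma 3 gives
$$c\|e\|-D\le\langle\bar h,e\rangle\le K'(\|v\|+a+\|\xi\|_*).$$
Square this and combine it with (9). Whether or not $c\|e\|>D$, we obtain
$$\|e-v\|^2\le\|e\|^2-\frac{(c\|e\|-D)_+^2}{3K'^2}+2\|\xi\|_*^2.\tag{10}$$

**Iteration.** Choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)^2/c^2\le R$. For $s,s'\ge0$ we have $(s-s')_+^2\ge\frac\varepsilon{1+\varepsilon}\big(s^2-(1+\varepsilon)s'^2\big)$. Put
$$\gamma=\frac{c^2\varepsilon}{3K'^2(1+\varepsilon)},\qquad \eta=\frac{12W}b,\qquad m_t=\mathbb E\,\mathcal E(\theta^t).$$
Each batch is fresh, so (10) and Lemma 4 give
$$m_{t+1}\le(1-\gamma+\eta)m_t+\gamma(1+\varepsilon)D^2/c^2+\eta\sigma^2 .$$

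Take $T=\lceil(2/\gamma)\log n\rceil$. If $n\ge CW\log n$ with $C$ large enough, then $\eta\le24WT/n\le\gamma\varepsilon/(1+\varepsilon)$. Hence $\gamma-\eta\ge\gamma/(1+\varepsilon)\ge\gamma/2$, and
$$m_T\le\frac{\|\theta^\circ\|^2}n+RD^2+\frac{48WT\sigma^2}{\gamma n}.$$
This is the claimed bound when $C$ is large enough. If $n<CW\log n$, the output $0$ satisfies the bound trivially. ∎

## C Proof of Theorem 1

Fix an admissible $w$ and let $u=\theta-\theta^*(w)$. In each case we verify the hypotheses of Proposition 2, for a seminorm that does not depend on $w$.

**(a)** Use the seminorm (3). The first hypothesis is Proposition 1.

Rescale $w$ so that $H_w$ has its spectrum in $[1/\kappa,1]$. The polynomial
$$Q(\lambda)=\omega_r\,\mathcal T_r\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big)$$
satisfies $Q(0)=1$ and $|Q|\le\omega_r$ on that interval. Hence $h=u-Q(H_w)u=\sum_{i=1}^rc_iH_w^iu$ satisfies $\|u-h\|\le\omega_r\|u\|$. The coefficients $c_i$ depend only on $\kappa$ and $r$.

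Since $H_wu=\nabla L_w(\theta)$, we have $H_w^iu\in V_i$ for $1\le i\le r$. Let $H$ be the compression of $H_w$ to $V$, so that $\|H\|\le1$. With $j=\min(i,p)$, we have $H_w^iu=H^{i-j}\Pi H_w^ju$ and $i-j\le q$. Thus, for $z\in V$,
$$|\langle H_w^iu,z\rangle|\le\|u\|\,\|\Pi H^{i-j}z\|\le\|u\|\,\|z\|_* .$$
Both outer expressions are unchanged when a general $z$ is projected onto $V$. The second hypothesis holds with $\omega=\omega_r$ and $K=1+\sum_i|c_i|$.

**(b)** Let $\|z\|_*$ be the norm of the projection of $z$ onto $\operatorname{span}\{\nabla L_j(\theta)\}$, so that $W=k$. We have $\nabla L_w(\theta)=\bar Hu$, where $\bar H$ is the average Hessian along the segment from $\theta^*(w)$ to $\theta$. Its spectrum lies in $[\mu,\kappa\mu]$. Hence $h=\frac2{\mu(\kappa+1)}\nabla L_w(\theta)$ satisfies $\|u-h\|\le\omega_1\|u\|$, and we may take $K=2$.

**(c)** Let $\|z\|_*$ be the maximum of $|\langle z,\theta-\theta^*(w')\rangle|/\|\theta-\theta^*(w')\|$ over admissible $w'\in\{0,1\}^k$ with $\theta^*(w')\ne\theta$. A maximum of at most $2^k$ squared standard Gaussians has mean $O(k)$. Take $h=u$, $\omega=0$ and $K=1$. ∎

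## D Proof of Proposition 3

Put $c=R_1^{-1/2}$, $\nu=\mu c\varepsilon^2/(8k)$ and $\alpha=\min\{\nu/G^2,\varepsilon/(2G)\}$. Call a step *good* if $|\langle\nabla L_j,\xi\rangle|\le\nu/2$ for all $j$. Let $v$ be the average of the selected gradients.

Suppose that $D/c+\varepsilon/2\le\|e\|\le\rho$. Then $\|u\|\ge\varepsilon/2$, where $u=\theta-\theta^*(w)$. Lemma 3, with $h$ as in Appendix C(b), gives
$$\max_j\langle\nabla L_j,e\rangle\ge\frac{\langle\nabla L_w,e\rangle}{\sum_jw_j}\ge\mu\|u\|\cdot\frac{c\varepsilon}2\ge2k\nu .$$
On a good step, the maximizing loss is selected. Every selected gradient has a nonnegative inner product with $\hat g$, so $\langle v,\hat g\rangle\ge(2k\nu-\nu/2)/k$. Hence $\langle v,e\rangle\ge\nu$, and the step decreases $\|e\|^2$ by at least $2\alpha\nu-\alpha^2G^2\ge\alpha\nu$.

If instead $\|e\|<D/c+\varepsilon/2$, the step has length at most $\varepsilon/2$.

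So, as long as the steps are good, $\|e\|\le\rho$. Within $T=1+\lceil\rho^2/(\alpha\nu)\rceil$ steps the iterates enter the ball $\|e\|\le D/c+\varepsilon$, and they remain there.

When $\|e\|\le\rho$, each $\langle\nabla L_j,\xi\rangle$ is centered, with variance at most $G^2(\sigma^2+2\rho^2)/b$. By Chebyshev's inequality and a union bound, all $T$ steps are good with probability at least $1-\delta$ once $b\ge4kTG^2(\sigma^2+2\rho^2)/(\delta\nu^2)$. ∎

## E Proof of Theorem 2

Write $\omega=\omega_{r-1}$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. We first construct a chain on which the Chebyshev bound is attained.

**Lemma 5.** *There are a lower bidiagonal $r\times r$ matrix $S$ and a unit vector $a\in\mathbb R^r$ such that $S^\top S$ has its spectrum in $[1-\omega_1,1+\omega_1]$, $Sa=\beta e_1$ for some $\beta$, and $a_r=\omega$.*

*Proof.* Let $\lambda_i=1-\omega_1\cos\frac{i\pi}{r-1}$ for $0\le i<r$. Let $\ell_i$ be the value at $0$ of the $i$-th Lagrange polynomial for these nodes. Its sign is $(-1)^i$. Interpolating the polynomial $\mathcal T_{r-1}((1-\lambda)/\omega_1)$, which equals $(-1)^i$ at $\lambda_i$, gives $\sum_i|\ell_i|=1/\omega$.

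Put $\Lambda=\operatorname{diag}(\lambda_i)$, and let $\bar a$ be the unit vector with entries $\sqrt{\omega|\ell_i|}$. The vectors $\Lambda\bar a,\dots,\Lambda^r\bar a$ are linearly independent. In the basis obtained from them by Gram–Schmidt, $\Lambda$ becomes a tridiagonal matrix $J$, and $\bar a$ becomes a vector $a$ with $Ja\in\operatorname{span}(e_1)$.

The number $|a_r|$ is the distance from $\bar a$ to the span of the first $r-1$ of these vectors. Thus
$$a_r^2=\min_{\deg Q<r,\ Q(0)=1}\sum_i\omega|\ell_i|Q(\lambda_i)^2=\Big(\sum_i\frac{\ell_i^2}{\omega|\ell_i|}\Big)^{-1}=\omega^2 ,$$
because the only constraint on the values $Q(\lambda_i)$ is $\sum_i\ell_iQ(\lambda_i)=1$. Change the sign of $a$ if necessary.

Cholesky factorization in reversed order gives $J=S^\top S$ with $S$ lower bidiagonal. Since $S^\top$ is upper triangular, $Sa=S^{-\top}Ja$ is a multiple of $e_1$. ∎

**The losses.** Index the coordinates by $(I,l)$, where $I=(i_1,\dots,i_r)\in[m]^r$ and $l\in[r]$. For $i\in[m]$ and $s=\pm1$, define
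$$L_{1,i,s}=\tfrac12\sum_{I:\,i_1=i}\big(S_{11}\theta_{I,1}-s\beta m^{-r/2}\big)^2,$$
$$L_{l,i,s}=\tfrac12\sum_{I:\,i_l=i}\big(S_{ll}\theta_{I,l}+sS_{l,l-1}\theta_{I,l-1}\big)^2\qquad(2\le l\le r).$$
Thus $d=rm^r$ and $k=2rm$.

For $z\in\{\pm1\}^m$, let $w(z)$ select the losses with $s=z_i$. Under the orthogonal substitution $\theta_{I,l}=z_{i_1}\cdots z_{i_l}\varphi_{I,l}$,
$$L_{w(z)}=\tfrac12\sum_I\|S\varphi_I-\beta m^{-r/2}e_1\|^2 .$$
Since $(1+\omega_1)/(1-\omega_1)=\kappa$, the vector $w(z)$ is admissible. The minimizer is $\varphi_I=m^{-r/2}a$. It has norm 1, and its part at level $l=r$ is $\omega\tau_z$, where $\tau_z=(z/\sqrt m)^{\otimes r}$.

Let $\theta^\circ$ equal $\tau_z/\omega$ at level $r$ and zero elsewhere. Then
$$\mathrm{OPT}\le1-2+\omega^{-2}=\|\theta^\circ\|^2/R_{r-1}.\tag{11}$$
The losses themselves do not depend on $z$.

**The reduction.** Suppose that the learner exists. We may assume $\delta\le1$. Take a tensor PCA instance with $\lambda^2=m^{r/2-\delta/2}$.

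Let $t=\lceil\log m\rceil$. Mix the given tensor with $t$ fresh Gaussian tensors, using an orthogonal matrix whose first column is constant. This gives $t+1$ copies with independent noise and signal strength $\lambda'=\lambda/\sqrt{t+1}$. Pad the other levels with fresh noise, and multiply by $\nu=1/(\lambda'\omega)$. We obtain
$$Z_j=\theta^\circ+\nu g_j\qquad(0\le j\le t),$$
with independent standard Gaussian vectors $g_j$. Under the null hypothesis the same holds with $\theta^\circ=0$.

For each $j\ge1$, draw a $d\times d$ standard Gaussian matrix $X$, and put $\sigma^2=9d\nu^2$. With probability at least $1-e^{-d/2}$ we have $\|X\|\le3\sqrt d$. In that case set
$$y=XZ_j+N(0,\sigma^2I-\nu^2XX^\top).$$
Given $X$, this has the law $N(X\theta^\circ,\sigma^2I)$. Up to total variation $e^{-d/2}$, we have therefore produced $n=d$ genuine labeled samples. Run the learner on them to get $\hat\theta_j$, and put $\hat\theta_j=0$ if $\|X\|$ was too large.

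In the planted case, Definition 1 and (11) bound the expected error on genuine samples by
$$\Big[\frac R{R_{r-1}}+\Big(\frac9{\lambda'^2}+\frac1d\Big)W\log d\Big]\|\theta^\circ\|^2 .$$
Since $W=O(m^{r/2-\delta})$, this is at most $(1-2\eta)\|\theta^\circ\|^2$ for a constant $\eta>0$ and all large $m$. By Markov's inequality, each run has $\mathcal E(\hat\theta_j)\le(1-\eta)\|\theta^\circ\|^2$ with probability at least $\eta/2$. On this event,
$$\langle\hat\theta_j,\theta^\circ\rangle\ge\sqrt\eta\,\|\hat\theta_j\|\,\|\theta^\circ\|>0 .$$
Given $z$, the runs are independent, so at least one succeeds with probability tending to 1.

Declare "planted" if some nonzero $\hat\theta_j$ satisfies $\langle\hat\theta_j,Z_0\rangle/(\nu\|\hat\theta_j\|)\ge\sqrt{\lambda'}$. Given the runs, each of these statistics is Gaussian with variance 1. Its mean is 0 under the null, and at least $\sqrt\eta\,\lambda'$ for a successful run. Both error probabilities tend to zero. For $r\ge3$ this contradicts Assumption 1.

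For $r=2$, no test of any complexity can succeed. With $z'$ an independent copy of $z$, the second moment of the likelihood ratio is
$$\mathbb E\exp\big(\lambda^2\langle z,z'\rangle^2/m^2\big)\le(1-2\lambda^2/m)^{-1/2}\to1 .\qquad∎$$

## F Proof of Theorem 3

Let $m=k/2$. Draw $z$ uniformly from $\{\pm1\}^m$, and put $u=z/\sqrt m$ in the first $m$ coordinates. Independently, draw $\tau$ uniformly from the unit sphere of the remaining $d-m$ coordinates. Let $E=\operatorname{span}(u,\tau)$.

**A hidden perturbation.** Fix $\omega\in(0,\omega_1)$ and $c=\sqrt{1-\omega^2}$, and let $\bar\theta=cu+\omega\tau$. On $E$, let $Q$ be $\omega$ times the reflection that exchanges the unit vectors $\bar\theta$ and $-\tau$. On $E^\perp$, let $Q=0$. Then $Q$ is symmetric, $\|Q\|=\omega$, and $\bar\theta+Q\bar\theta=cu$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. For $\Lambda\ge1$ define
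$$a=\|\Pi_E\theta\|,\qquad a'=\big(\|\Pi_{E^\perp}\theta\|^2+\tfrac14\big)^{1/2},\qquad F(\theta)=\tfrac12\theta^\top Q\theta\cdot\chi\Big(\frac{\log(a/a')}\Lambda\Big).$$
The function $F$ vanishes where $a<e^{-\Lambda}a'$, so it is smooth everywhere.

Where the cutoff varies, we have $a\le a'$. There, $\log(a/a')$ has gradient of norm at most $2/a$ and Hessian of norm at most $1/a^2$. Also $\|Q\theta\|\le\omega a$ and $|\theta^\top Q\theta|\le\omega a^2$. The product rule gives $\|\nabla^2F\|\le\omega(1+C/\Lambda)$ everywhere, for an absolute constant $C$.

Set $\omega=\omega_1/(1+C/\Lambda)$ and $\delta=e^{-\Lambda}/2$. Choose $\Lambda$ so large that $c^2\le R_1^{-1}+\varepsilon$ and $\delta^2\le\varepsilon$.

**The instance.** For $i\in[m]$ and $s=\pm1$, let
$$L_{i,s}(\theta)=\tfrac12\|\theta\|^2+F(\theta)-sc\sqrt m\,\theta_i,\qquad \theta^\circ=\tau/\omega .$$
Every Hessian has its spectrum in $[1-\omega_1,1+\omega_1]$, so every nonzero $w\ge0$ is admissible.

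The losses with $s=z_i$ have average $\frac12\|\theta\|^2+F(\theta)-c\langle u,\theta\rangle$. The cutoff equals 1 near $\bar\theta$, so $\bar\theta$ is the minimizer. Hence
$$\mathrm{OPT}\le\|\bar\theta-\theta^\circ\|^2=\omega^{-2}-1=c^2\|\theta^\circ\|^2 .$$

**Indistinguishability.** Call $\theta$ *blind* if $\|\Pi_E\theta\|\le\delta\|\theta\|$. The function $F$ vanishes near every blind point.

Run the learner on the true labels, but with the oracle for $F=0$. List the points it queries, the minimizers returned for its weight queries, and its output. Suppose that all listed points are blind. Then the true oracle gives the same answers. For weight queries this holds because the strongly convex objectives have the same stationary point, for the queried $w$ and for all nearby weights. So the true run has the same output $\hat\theta$, and
$$\mathcal E(\hat\theta)\ge\|\hat\theta\|^2-2\delta\|\hat\theta\|\,\|\theta^\circ\|+\|\theta^\circ\|^2\ge(1-\delta^2)\|\theta^\circ\|^2 .$$

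It remains to bound the probability that some listed point $\theta$ is not blind. The list is independent of $z$. By Hoeffding's inequality, $|\langle\theta,u\rangle|>\delta\|\theta\|/2$ has probability at most $2e^{-\delta^2k/16}$.

Let $\tau_1$ be the projection of $\tau$ onto the span of the last $d-m$ coordinates of the labeled inputs. The labels depend on $\tau$ only through $\tau_1$. Since $\mathbb E\|\tau_1\|^2\le2c_0$, we have $\|\tau_1\|\le\delta/4$ except with probability $32c_0/\delta^2$.

Given the inputs and $\tau_1$, the vector $\tau-\tau_1$ is uniform on a sphere of radius at most 1. For $c_0\le1/4$, this sphere lies in a space of dimension at least $d/4$. So $|\langle\theta,\tau-\tau_1\rangle|>\delta\|\theta\|/4$ has probability at most $2e^{-\delta^2d/128}$.

Outside these events every listed point is blind. Their total probability is at most
$$\frac{32c_0}{\delta^2}+(e^{c_0k}+1)\big(2e^{-\delta^2k/16}+2e^{-\delta^2d/128}\big),$$
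which is at most $\varepsilon$ for small $c_0$ and large $k$. By averaging, some fixed pair $(z,\tau)$ satisfies the same bound. ∎
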